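\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}
\title{On the Price of Short Index Codes in Noisy Broadcast Channels with Receiver Message Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks what is lost when the messages of an AWGN broadcast channel with receiver message side information are compressed by a shortest index code before channel coding. The channel encoder and the decoders are unrestricted, and the loss is the factor by which an achievable rate vector must be scaled down. With two receivers nothing is lost. With three there can be a loss, and we find the exact trade-off between rates and index code length for one configuration. For $L$ receivers with arbitrary requests, the worst-case factor is exactly $L-1$ among problems that have a linear shortest index code. Without linearity, no function of $L$ bounds the loss. In one fixed eight-receiver configuration, for every small $\delta>0$ there are rates and noise levels at which every index code within a factor $1+\delta$ of the shortest loses a factor $\Omega((\delta\log(1/\delta))^{-1/2})$.
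\end{abstract}

\section{Introduction}
Asadi, Ong, and Johnson \cite{AOJ} studied additive white Gaussian noise broadcast channels (AWGN BCs) whose receivers know some messages in advance. They found that XORing messages before channel coding makes no difference with two receivers, and can outperform multiplexing with three. In this paper, we ask how far such compression can be taken. We show that compressing as much as possible is harmless with two receivers, can be harmful with three, and can be arbitrarily harmful with eight.

\subsection{Background}
Three operations are involved. \textit{Superposition coding} adds the codewords of several layers. \textit{Multiplexing coding} indexes one codebook by a tuple of messages, written $[M_1,M_2]$. \textit{Index coding} \cite{BBJK} replaces the messages by a shorter function of them, such as $M_1\oplus M_2$, from which every receiver can recover its request with the help of its side information.

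The general two-receiver configuration is
\begin{equation}\label{two}
\begin{split}
&\text{Receiver 1 wants } M_1,M_3,M_5 \text{ and knows } M_4,\\
&\text{Receiver 2 wants } M_2,M_3,M_4 \text{ and knows } M_5.
\end{split}
\end{equation}
Wu \cite{Wu} achieved its AWGN capacity region with the codeword $u(M_1)+v([M_2,M_3,M_4\oplus M_5])$. It is shown in \cite{AOJ} that $[M_4,M_5]$ can take the place of $M_4\oplus M_5$, and the same is conjectured there for discrete memoryless channels. That letter also gives a three-receiver channel on which this replacement loses rate. Later work \cite{AOJ3,SC} found the capacity region for 52 of the 64 three-receiver configurations with private messages, using the XOR in some schemes and not in others.

Separating index coding from channel coding is known to be suboptimal when the channel \textit{decoder} ignores the side information \cite{Tuncel,OSBB}, although the gap is bounded for three receivers with private messages \cite{YLX}. With two receivers that loss disappears once the decoder is allowed to use the side information. Our subject is the loss caused by the compression itself, which no decoder can repair. We know of no earlier bound on it. The closest question concerns locally decodable index codes \cite{NKLD}, where the channel is noiseless and each receiver may read only part of the broadcast.

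Nonlinear index codes can be shorter than linear ones \cite{LS}, and non-Shannon information inequalities can be needed to bound their length \cite{SJ}. Our eight-receiver example draws on both facts. It embeds a probability distribution in a coding problem, in the manner of \cite{CG,EEL}. Its converse uses the copy construction of Zhang and Yeung \cite{ZY} and a variant of a series of inequalities of Mat\'u\v{s} \cite{Matus}.

\subsection{Contributions}
We first note that, on every two-receiver discrete memoryless channel, multi-letter superposition coding achieves capacity with either multiplexing or a shortest index code (Theorem~\ref{t1}). We then determine the achievable rates at every index code length for a three-receiver AWGN BC (Theorem~\ref{t2}). Iterating that example gives channels with an odd number $L$ of receivers where index coding can compress the messages by a factor near $(L+1)/2$, but a certain achievable rate vector tolerates almost no compression (Theorem~\ref{t3}). These two examples have private messages.

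Our main results allow arbitrary requests, as the model of \cite{AOJ} does. The worst-case loss is exactly $L-1$ when a shortest index code can be chosen linear (Theorem~\ref{t4}). Without this condition it is unbounded for $L=8$ (Theorem~\ref{t5}). All the lower bounds apply to arbitrary codes, including index codes designed for the given channel.

\section{AWGN BC with Side Information and an Index Code}
The transmitter sends $X\in\mathbb{R}^n$ with $E\|X\|^2\le nP$. Receiver $i$ observes $Y_i=X+Z_i$, where $Z_i$ has i.i.d.\ $\mathcal{N}(0,N_i)$ entries and $0<N_1\le\dots\le N_L$. The messages $\cM=\{M_1,\dots,M_K\}$ are independent and uniform, and $M_j$ has $nR_j+o(n)$ bits. Receiver $i$ wants the set $\W_i$ and knows the disjoint set $\K_i$. Every message is wanted by some receiver.

We write $\R$ for the rate vector, $R(\cS)$ for the total rate of a set $\cS$ of messages, $r_i=R(\W_i)$, $R_\Sigma=R(\cM)$, and $C(x)=\frac12\log_2(1+x)$. Only the marginal channels affect achievability, so we take the channel to be physically degraded. In particular, receivers with equal noise variances see the same output.

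The encoder has two stages,
\[
J=\phi(\cM),\qquad X=f(J),
\]
and we call $J$ the \textit{index}. The vector $\R$ is \textit{achievable with length} $\rho$ if there are codes with vanishing error probability in which $J$ takes at most $2^{n\rho+o(n)}$ values. The maps $\phi$ and $f$ are arbitrary, and decoder $i$ is any function of $(Y_i,\K_i)$. Thus $\rho$ limits only the number of distinct codewords, or equivalently the rate of a link from the source to the transmitter. Taking $\rho=R_\Sigma$ gives the usual capacity region.

Let $\beta(\R)$ be the least possible length when all receivers observe $J$ itself. An index code of this length is called \textit{shortest}. Note that $\beta(\R/\lambda)=\beta(\R)/\lambda$. A receiver that is given $J$ can simulate its channel, so $\rho\ge\beta(\R)$ is always necessary. For $\R$ in the capacity region and $\delta\ge0$, we define the \textit{price}
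\begin{multline*}
\lambda_\delta(\R)=\inf\{\lambda\ge1:\ \R/\lambda\text{ is achievable}\\
\text{with length }(1+\delta)\beta(\R/\lambda)\}.
\end{multline*}
In words, $\lambda_0$ is the factor by which a shortest index code increases the number of channel uses. Clearly $\lambda_0\ge\lambda_\delta$.

We use two standard tools. For the first (cf.\ \cite{AHLSW}), view each message alphabet as an abelian group, and let $\Gamma$ be their product. Call a nonempty set $\mathcal{G}\subseteq\Gamma$ \textit{good} if, on $\mathcal{G}$ and for every $i$, the coordinates in $\K_i$ determine those in $\W_i$.

\begin{lemma}\label{cover}
A good set $\mathcal{G}$ yields a zero-error index code with at most $1+(|\Gamma|/|\mathcal{G}|)\ln|\Gamma|$ values. Moreover, $\beta(\R)\le C(P/N_1)$ for every $\R$ in the capacity region.
\end{lemma}
\begin{IEEEproof}
With positive probability, $\lceil(|\Gamma|/|\mathcal{G}|)\ln|\Gamma|\rceil$ random translates of $\mathcal{G}$ cover $\Gamma$. Translates of a good set are good, so the index can name a translate that contains the message tuple.

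Next, take a channel code and let $Y=(Y_1,\dots,Y_L)$. The set $\mathcal{G}_y$ of tuples that all receivers decode correctly when $Y=y$ is good or empty. If $P_e$ is the error probability, then
\begin{align*}
\log|\Gamma|-nC(P/N_1)&\le H(\cM\mid Y)\\
&\le1+P_e\log|\Gamma|+\max_y\log|\mathcal{G}_y|.
\end{align*}
Now apply the first part to the largest $\mathcal{G}_y$.
\end{IEEEproof}

The second tool is Bergmans's argument \cite{Bergmans}.

\begin{lemma}\label{epi}
Let $\cS\subseteq\cM$, $p\ge0$, and $N_l\le N_i$. If $I(X;Y_i\mid\cS)\le nC(p/N_i)+o(n)$, then
\[
I(X;Y_l\mid\cS)\le nC(p/N_l)+o(n).
\]
For codes achieving $\R$, the hypothesis holds when $\cS=\K_i\cup\W_i$ and $r_i=C\big(\frac{P-p}{p+N_i}\big)$.
\end{lemma}
\begin{IEEEproof}
The conditional entropy power inequality \cite{EK} gives
\[
N_i2^{\frac2nI(X;Y_i\mid\cS)}\ge N_l2^{\frac2nI(X;Y_l\mid\cS)}+N_i-N_l,
\]
which proves the first claim. For the second, Fano's inequality gives $nr_i-o(n)\le I(\cS;Y_i)\le nC(P/N_i)-I(X;Y_i\mid\cS)$.
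\end{IEEEproof}

\section{Where a Shortest Index Code Is Free}
In this section, we treat two receivers. For the AWGN BC, Wu's scheme already has price one. The definitions above also apply to discrete memoryless channels, where a routine argument gives the following.

\begin{theorem}\label{t1}
On every two-receiver discrete memoryless broadcast channel with configuration \eqref{two}, superposition coding over blocks of channel uses achieves the capacity region. The cloud centers may be indexed either by $[M_3,M_4,M_5]$ or by $[M_3,M_4\oplus M_5]$. In particular, $\lambda_0=1$ throughout the region.
\end{theorem}
\begin{IEEEproof}
Fix a block size $k$, a distribution $p(v)p(u_1|v)p(u_2|v)$, and a map from $(v,u_1,u_2)$ to $k$ channel inputs. Generate cloud centers from $p(v)$. Around each center, generate codewords for $M_i$ from $p(u_i|v)$, $i=1,2$.

Under either indexing, the centers consistent with the side information have rate $R_3+R_5$ at receiver 1 and $R_3+R_4$ at receiver 2. So both versions achieve all rates with
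\begin{align*}
kR_i&\le I(U_i;Y_i^k\mid V),\quad i=1,2,\\
k(R_1+R_3+R_5)&\le I(V,U_1;Y_1^k),\\
k(R_2+R_3+R_4)&\le I(V,U_2;Y_2^k).
\end{align*}
Given codes achieving $\R$, take $k=n$, $V=(M_3,M_4,M_5)$, and $U_i=M_i$. By Fano's inequality, these conditions hold up to $o(n)$. Hence both versions achieve the capacity region.

The XOR version has length $R_1+R_2+R_3+\max\{R_4,R_5\}$. This is shortest, because any index determines all the messages once either $M_4$ or $M_5$ is given.
\end{IEEEproof}

\begin{remark}
This confirms the conjecture of \cite{AOJ} in a multi-letter sense. It gives no single-letter formula; for such formulas on special channels, see \cite{AOJ2}.
\end{remark}

\section{Where a Shortest Index Code Shrinks the Rate Region}
In this section, we present the examples and the coding schemes. The converses are proved in the appendix.

\subsection{How Much Compression the Channel Allows}
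Consider the configuration
\begin{equation}\label{three}
\begin{split}
&\text{Receiver 1: }\W_1=\{M_1\},\ \K_1=\{M_2\},\\
&\text{Receiver 2: }\W_2=\{M_2\},\ \K_2=\{M_1\},\\
&\text{Receiver 3: }\W_3=\{M_3\},\ \K_3=\{M_2\}.
\end{split}
\end{equation}

\begin{theorem}\label{t2}
On the AWGN BC with configuration \eqref{three}, $\R$ is achievable with length $\rho$ if and only if, for some $0\le\alpha\le1$,
\begin{subequations}
\begin{align}
R_1&\le C(\alpha P/N_1),\label{3a}\\
R_2+R_3&\le C(P/N_2),\label{3b}\\
R_3&\le C\Big(\frac{(1-\alpha)P}{\alpha P+N_3}\Big),\label{3c}\\
R_\Sigma-\rho&\le\min\{R_1,\,R_2,\,C(\alpha P/N_2)\}.\label{3d}
\end{align}
\end{subequations}
\end{theorem}

Conditions \eqref{3a}--\eqref{3c} describe the capacity region found in \cite{AOJ3}. The new term is the last one in \eqref{3d}. Without noise, the XOR saves $\min\{R_1,R_2\}$. With noise, no code saves more than $C(\alpha P/N_2)$, which can be far smaller when $N_1\ll N_2$.

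\begin{IEEEproof}(Achievability)
Let $s$ be the right side of \eqref{3d}. For $i=1,2$, split $M_i$ into $M_i'$ of rate $s$ and a remainder $M_i''$. Put $M_{\rm x}=M_1'\oplus M_2'$ and $J=[M_{\rm x},M_1'',M_2'',M_3]$, so the length is $R_\Sigma-s$. With independent Gaussian codebooks of powers $\alpha P$ and $(1-\alpha)P$, send
\[
x=u(J)+v([M_2'',M_3]).
\]
Receivers 1 and 3 know $M_2''$, so by \eqref{3c} they can decode $v$ with $u$ as noise. Receiver 1 then decodes $(M_{\rm x},M_1'')$ by \eqref{3a}.

Receiver 2 knows $M_1''$ and decodes both layers jointly. An error in $(M_2'',M_3)$ changes both layers and is excluded by \eqref{3b}. An error in $M_{\rm x}$ alone is excluded by $s\le C(\alpha P/N_2)$. Boundary points follow by closure.
\end{IEEEproof}

The same effect can be repeated at many power levels.

\begin{theorem}\label{t3}
For every $m\ge2$ and $\epsilon>0$, there are an AWGN BC with $2m-1$ receivers and private messages, and a vector $\R$ achieved by multiplexing and superposition coding, such that $\beta(\R)\le(1/m+\epsilon)R_\Sigma$, but $\R$ is not achievable with any length below $(1-\epsilon)R_\Sigma$.
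\end{theorem}

Since $R_\Sigma\le L\beta(\R)$ always holds, the ratio $m=(L+1)/2$ is within a factor two of the largest possible.

\begin{IEEEproof}(Construction)
Let $P=1$ and let $\theta>0$ be small. The messages are $T_1,\dots,T_{m-1}$, each of rate $\tau$, and $S_1,\dots,S_m$, each of rate $r$, where
\[
\tau=C(\theta^{1/2})-C(\theta^{3/2}),\qquad r=C(1)-C(\theta)-\tau.
\]
Let $\cF_k=\{S_j,T_j:j\le k\}$. The receiver of $T_k$ has noise variance $\theta^{k-3/2}$, and knows $\cF_{k-1}$ and $S_k$. The receiver of $S_k$ has noise variance $\theta^{k-1}$, and knows $\cF_{k-1}$ and every $S_j$ with $j\ne k$.

Superimpose $m$ layers. Layer $k$ has power $\theta^{k-1}-\theta^k$ and carries $[S_k,T_k]$, or $S_m$ alone if $k=m$. Its receivers subtract the earlier layers and treat the later ones as noise. The receiver of $T_k$ can then resolve rate $\tau$, and that of $S_k$ can resolve rate $r+\tau$. So $\R$ is achievable.

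Sending $S_1\oplus\dots\oplus S_m$ and all the $T_k$ shows that $\beta(\R)\le r+(m-1)\tau$. The appendix shows that achieving $\R$ requires
\begin{equation}\label{chain}
\rho\ge m\big(r-C(\theta)\big).
\end{equation}
As $\theta\to0$, we have $r\to1/2$ and $\tau\to0$, and the theorem follows.
\end{IEEEproof}

\subsection{Using a Linear Shortest Index Code}
We now keep the index code shortest and ask how much rate is lost.

\begin{theorem}\label{t4}
Let $L\ge2$, and let $\R$ lie in the capacity region of an $L$-receiver AWGN BC. If $\beta(\R)$ is attained by a sequence of index codes that are linear over a finite field, then
\[
\lambda_0(\R)\le L-1.
\]
For each $L$, the supremum of $\lambda_0(\R)$ over all such channels and rate vectors equals $L-1$.
\end{theorem}

\begin{IEEEproof}(Achievability)
We deliver the messages in $L-1$ slots, one for each receiver $i\ge2$. Receiver 1 will learn the whole index from these slots.

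A linear index code with error probability below $1/2$ allows exact decoding, so $\W_i$ is a linear function of $J$ and $\K_i$. Let $J_i$ be the part of this function that involves $J$. Then $J_i$ has rate at most $r_i$, it is a function of $J$, it is also a function of $(\K_i,\W_i)$, and together with $\K_i$ it determines $\W_i$.

For $i\ge2$, define $p_i\in[0,P]$ by $r_i=C\big(\frac{P-p_i}{p_i+N_i}\big)$. Let $p=p_j$ be the smallest of these numbers, and let $\cO=\cM\setminus(\K_j\cup\W_j)$. Apply Fano's inequality, degradedness, and Lemma~\ref{epi} to any codes that achieve $\R$. For each $i\ne j$, this gives
\begin{align*}
nR(\cO\cap\W_i)&\le I(X;Y_1\mid\K_j,\W_j)+o(n)\\
&\le nC(p/N_1)+o(n).
\end{align*}
Hence $R(\cO)\le(L-1)C(p/N_1)$.

Among the linear functionals of $J$, those that do not involve $\cO$ form a subspace whose codimension is at most the number of symbols in $\cO$. After a change of basis, we can therefore write $J=(J',Q_2,\dots,Q_L)$. Here $J'$ is a function of $(\K_j,\W_j)$ that determines $J_j$, and each $Q_i$ has rate at most $C(p/N_1)$. From now on, let $J_j$ stand for $J'$. In slot $i$, send
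\[
x=u_i([J_i,Q_i])+v_i(J_i),
\]
using independent Gaussian codebooks of powers $p$ and $P-p$.

Given $\K_i$, the candidates for $J_i$ have rate at most $r_i\le C\big(\frac{P-p}{p+N_i}\big)$. So receiver $i$ can decode $J_i$, and hence $\W_i$.

Receiver 1 can decode $(J_i,Q_i)$ if $Q_i$ has rate at most $C(p/N_1)$ and the pair has rate at most $C(P/N_1)$. The first condition holds by construction. For $i=j$, the second follows from $\beta(\R)\le C(P/N_1)$ in Lemma~\ref{cover}. For $i\ne j$, it follows from
\[
r_i+C\Big(\frac p{N_1}\Big)\le C\Big(\frac{P-p}{p+N_1}\Big)+C\Big(\frac p{N_1}\Big)=C\Big(\frac P{N_1}\Big).
\]
Thus receiver 1 learns $J$. All the inequalities become strict if each slot has $(1+\epsilon)n$ channel uses, and $p$ is moved slightly when it equals $0$ or $P$.
\end{IEEEproof}

\begin{remark}
For three receivers, vector linear codes are optimal among zero-error index codes \cite{YJ}. Allowing a vanishing error does not reduce the length: apply Lemma~\ref{cover} to the largest set of correctly decoded tuples that share an index. The worst price over all three-receiver AWGN BCs is therefore exactly $2$.
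\end{remark}

\subsection{Using an Arbitrary Shortest Index Code}
The last proof relied on extracting from $J$ a piece of rate $r_i$ for each receiver. In general, no shortest or nearly shortest index code need allow this.

Consider nine messages $A_0,A_1,B,E_1,E_2,F_1,F_2,T,U$ and the eight receivers
\begin{equation}\label{eight}
\begin{array}{c|l|l}
i&\K_i&\W_i\\\hline
1&B,E_1,E_2&\text{all other messages}\\
2&A_0,A_1,B,T&\text{all other messages}\\
3&A_0,A_1,U,T&\text{all other messages}\\
4&U,T&F_1,F_2\\
5&B,E_1&F_1\\
6&B,E_2&F_2\\
7&A_1,F_1&A_0\\
8&A_1,F_2&A_0
\end{array}
\end{equation}

\begin{theorem}\label{t5}
There is a constant $c>0$ with the following property. For every sufficiently small $\delta>0$, there are an AWGN BC with configuration \eqref{eight} and a vector $\R$ in its capacity region such that
\begin{equation}\label{main}
\lambda_0(\R)\ge\lambda_\delta(\R)\ge\frac{c}{\sqrt{\delta\log(1/\delta)}}.
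\end{equation}
In the other direction, $\lambda_\delta\le L+L/\delta$ throughout the capacity region of every $L$-receiver AWGN BC, for all $\delta>0$.
\end{theorem}

The rates come from a probability distribution. Fix $D\ge3$ and put $\ell(x)=-\sqrt{1+x^2/D^2}$. Let $b,e_1,e_2$ be independent integers with
\begin{align*}
\Pr(b=j)&\propto\exp\ell(j),&&j\in\mathbb{Z},\\
\Pr(e_i=j)&=2^{-j-1},&&j\ge0.
\end{align*}
Define
\begin{gather*}
a=\min\{e_1,e_2\},\qquad t=e_1-e_2,\\
u=b+a,\qquad f_i=b+e_i.
\end{gather*}
Since $\Pr(a=j,t=l)=2^{-2j-|l|-2}$, the variables $a,b,t$ are independent. Each of the triples $(b,e_1,e_2)$, $(a,b,t)$, and $(a,u,t)$ determines all the variables. Also, $f_1=u+t^+$ and $f_2=u+(-t)^+$, where $t^+=\max\{t,0\}$. Put
\begin{gather*}
H_0=H(b,e_1,e_2),\\
\mu=I(a;f_1)=I(a;f_2),\qquad\gamma=I(a;u)-\mu.
\end{gather*}
The useful property of this distribution is that $f_1$ reveals a little about $a$, while $f_2$ then adds far less. The appendix proves the following estimates.

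\begin{lemma}\label{est}
As $D\to\infty$, we have $H_0=O(\log D)$, $\mu=\Omega(D^{-2})$, and $0\le\gamma=O(D^{-4})$.
\end{lemma}

\begin{IEEEproof}(Construction and upper bound for Theorem~\ref{t5})
Give each of $B,E_1,E_2,F_1,F_2,T,U$ a rate equal to the entropy of the corresponding lower-case variable. Give $A_0$ the rate $\mu$, and give $A_1$ the rate $H(a)-\mu=H(a\mid f_i)$.

Choose $N_7=N_8$ so that $C(P/N_7)=2\mu$. Send $A_0$ in one layer, and all other messages in a second layer whose power is small enough for receivers 7 and 8 to decode $A_0$. If $N_1=\dots=N_6$ is small enough, the remaining receivers decode everything. So $\R$ is in the capacity region.

We next show that
\begin{equation}\label{short}
\beta(\R)\le R_\Sigma-H_0.
\end{equation}
Take $n$ i.i.d.\ copies of the variables. For each message $M$, hash the corresponding sequence to $\lceil n(R(M)+\epsilon)\rceil$ bits; both $A_0$ and $A_1$ correspond to $a^n$. Slepian--Wolf random binning \cite{EK} applies with weak typicality, since all entropies are finite. It gives hashes and decoders such that, with probability tending to one,
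\begin{itemize}
\item each sequence is recovered from its hash, or from its two hashes in the case of $a^n$;
\item $a^n$ is recovered from its $A_1$-hash and $f_i^n$, for $i=1,2$.
\end{itemize}
For large $n$, all these decoders succeed on at least $2^{n(H_0-\epsilon)}$ outcomes of $(b^n,e_1^n,e_2^n)$. These outcomes have distinct hash tuples. The tuples form a good set for \eqref{eight}: the functional relations among the variables cover receivers 1--6, and the second item covers receivers 7 and 8. Lemma~\ref{cover} gives a zero-error index code of length at most $R_\Sigma-H_0+10\epsilon$. Padding the messages and letting $\epsilon\to0$ proves \eqref{short}. The appendix derives \eqref{main} from \eqref{short}.

For the upper bound, call a receiver \textit{light} if $r_i\le\delta\beta(\R)/L$. Append the requests of all light receivers to a shortest index, so the length is at most $(1+\delta)\beta(\R)$. Send each light receiver its request in a separate slot of $n+o(n)$ channel uses. Every other receiver has $C(P/N_i)\ge r_i>\delta\beta(\R)/L$, so one more slot of $nL/\delta$ uses delivers the shortest index to all of them.
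\end{IEEEproof}

\begin{remark}
The rates in this example are very unequal. This is unavoidable, because sending the entire index to everyone gives $\lambda_0\le\beta(\R)/\min_ir_i$. By Theorem~\ref{t4}, the example has no linear shortest index code when $D$ is large.
\end{remark}

\section{Conclusion}
With two receivers, multiplexing coding and a shortest index code can replace each other. Beyond two receivers, \cite{AOJ} showed that omitting the XOR can lose rate, and we have shown that compressing too much can lose rate under every channel code. The worst loss is a factor $L-1$ when a shortest index code can be chosen linear, and it is unbounded for eight receivers in general. We have not determined whether it is bounded for four to seven receivers. The exact growth of the worst $\lambda_\delta$, between the two bounds of Theorem~\ref{t5}, also remains open.

\section*{Appendix}
Throughout, we use Fano's inequality and the Markov chain $\cM\to J\to X\to Y_i$. In particular, $H(\W_i\mid\K_i,J)\le H(\W_i\mid\K_i,Y_i)=o(n)$. We omit $o(n)$ terms.

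\subsection{Converse for Theorem~\ref{t2}}
Since $R_3\le C(P/N_3)$, we can choose $\alpha\in[0,1]$ that gives equality in \eqref{3c}. By Lemma~\ref{epi},
\begin{equation}\label{res}
I(X;Y_l\mid M_2,M_3)\le nC(\alpha P/N_l),\quad l=1,2.
\end{equation}
The case $l=1$ gives \eqref{3a}. From $(Y_2,M_1)$ one can decode $M_2$, and then $M_3$ by simulating receiver 3. So $n(R_2+R_3)\le I(J;Y_2)$, which gives \eqref{3b}. Furthermore,
\begin{align*}
n\rho&\ge I(J;Y_2)+H(J\mid Y_2,M_2,M_3)\\
&=I(J;Y_2)+H(J\mid M_2,M_3)-I(X;Y_2\mid M_2,M_3)\\
&\ge n(R_2+R_3)+nR_1-nC(\alpha P/N_2),
\end{align*}
where the last step uses \eqref{res}. Finally, $J$ determines all the messages once either $M_1$ or $M_2$ is given, so $\rho\ge R_\Sigma-\min\{R_1,R_2\}$. This proves \eqref{3d}.\hfill$\blacksquare$

\subsection{Converse for Theorem~\ref{t3}}
We claim that, for $0\le k<m$ and every output $Y$ with noise variance $N\le\theta^{k-3/2}$,
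\begin{equation}\label{ind}
I(X;Y\mid\cF_k)\le nC(\theta^k/N).
\end{equation}
For $k=0$, this follows from the power constraint. Suppose it holds for $k-1$, and let $Y$ be the output at the receiver of $T_k$. Then
\begin{align*}
I(X;Y\mid\cF_k)&=I(X;Y\mid\cF_{k-1})-I(S_k,T_k;Y\mid\cF_{k-1})\\
&\le nC(\theta^{1/2})-n\tau=nC(\theta^{3/2}).
\end{align*}
This is \eqref{ind} at $N=\theta^{k-3/2}$, and Lemma~\ref{epi} extends it to smaller $N$.

Let $Y'_k$ be the output at the receiver of $S_k$, and let $Y'_0$ be constant. Since $\cM\to X\to Y'_m\to\dots\to Y'_0$,
\begin{align*}
n\rho&\ge I(X;Y'_m)=\sum_{k=1}^mI(X;Y'_k\mid Y'_{k-1})\\
&\ge\sum_{k=1}^mI(X;Y'_k\mid Y'_{k-1},\cF_{k-1})\\
&=\sum_{k=1}^m\big[I(X;Y'_k\mid\cF_{k-1})-I(X;Y'_{k-1}\mid\cF_{k-1})\big].
\end{align*}
In each bracket, the first term is at least $nr$ by Fano's inequality, and the second is at most $nC(\theta)$ by \eqref{ind}. This proves \eqref{chain}.\hfill$\blacksquare$

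\subsection{Tightness in Theorem~\ref{t4}}
Take messages $S_i$ and $V_i$, $2\le i\le L$, all of rate $r$, and let $\cS=\{S_2,\dots,S_L\}$. Receiver 1 knows $\cS$ and wants all the $V_i$. Receiver $i\ge2$ wants $S_i$, knows $V_i$ and $\cS\setminus\{S_i\}$, and has noise variance $N$.

Any $r<C(P/N)$ is achievable when $N_1$ is small enough: send $S_2\oplus\dots\oplus S_L$ in one layer and $[V_2,\dots,V_L]$ in a layer of small power. The linear index code $(S_i\oplus V_i)_{i\ge2}$ has length $(L-1)r$. It is shortest, since receiver 1 wants that much.

Now suppose that $\R/\lambda$ is achieved with length $(L-1)r/\lambda$ by any code. Receiver 1 forces $H(J\mid\cS)\ge n(L-1)r/\lambda$, so $I(\cS;J)=o(n)$. Hence $I(\cS;Y)=o(n)$ for the common output $Y$ of receivers $2,\dots,L$. For each of these receivers,
\[
nr/\lambda\le I(\cS,V_i;Y)=I(V_i;Y\mid\cS).
\]
The $V_i$ are independent given $\cS$, so summing over $i$ gives
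\[
n(L-1)r/\lambda\le I(V_2,\dots,V_L;Y\mid\cS)\le nC(P/N).
\]
Thus $\lambda_0\ge(L-1)r/C(P/N)$, which tends to $L-1$ as $r\to C(P/N)$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{est}}
We have $\sum_j\exp\ell(j)=\Theta(D)$ and $E|b|=O(D)$. Hence $\Pr(b=0)=\Theta(1/D)$ and $H_0=H(b)+4=O(\log D)$.

Write $f_1=a+w$, where $w=b+t^+$ is independent of $a$. Then
\begin{multline*}
\Pr(f_1\ge1\mid a\ge1)-\Pr(f_1\ge1\mid a=0)\\
\ge\Pr(w=0)\ge\tfrac23\Pr(b=0).
\end{multline*}
Since $\Pr(a=0)=3/4$, Pinsker's inequality gives $\mu=\Omega(D^{-2})$.

Because $a\to u\to f_1$, we have $\gamma=H(a\mid f_1)-H(a\mid u)\ge0$. Let $\pi_x$ be the law of $a$ given $u=x$, so that
\[
\pi_x(j)\propto4^{-j}\exp\big(\ell(x-j)-\ell(x)\big),\quad j\ge0.
\]
The bound $H(a\mid f_1)\le E[-\log\pi_{f_1}(a)]$ gives
\begin{equation}\label{kl}
\gamma\le E\,\mathrm{KL}(\pi_u\,\|\,\pi_{u+t^+}).
\end{equation}
We have $|\ell'|\le1/D$ and $|\ell''|\le1/D^2$. The unnormalized weight at $j=0$ is one, so $\pi_x(j)\le4^{-j}\exp(j/D)$. For an integer $l\ge0$, the law $\pi_{x+l}$ is proportional to $\pi_x\exp\psi$, where
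\begin{gather*}
\psi(j)=\ell(x+l-j)-\ell(x+l)-\ell(x-j)+\ell(x),\\
|\psi(j)|\le\min\{jl/D^2,\ 2j/D\}.
\end{gather*}
In nats, and with expectations under $\pi_x$,
\begin{align*}
\mathrm{KL}(\pi_x\,\|\,\pi_{x+l})&=\ln E\exp\psi-E\psi\\
&\le E[\exp\psi-1-\psi]\le E[\psi^2\exp|\psi|]\\
&\le\frac{l^2}{D^4}\sum_{j\ge0}j^24^{-j}\exp(3j/D).
\end{align*}
The sum is bounded uniformly for $D\ge3$, and $Et^2$ is a finite constant. So \eqref{kl} gives $\gamma=O(D^{-4})$.\hfill$\blacksquare$

\subsection{Converse for Theorem~\ref{t5}}
The next lemma is a variant of Mat\'u\v{s}'s inequalities \cite{Matus}; compare series (i) in the proof of \cite[Theorem~2]{KR}. We prove the form that we need.

\begin{lemma}\label{matus}
Let $A,B,F_1,F_2,J$ take finitely many values, and let $Q$ be any random vector. Suppose that
\[
I(A;F_1\mid F_2,J),\quad I(A;F_2\mid F_1,J),\quad I(A;Q\mid F_1,J)
\]
are all at most $\eta$, and put
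\[
\Delta=I(A;Q\mid J)-I(A;B\mid J)-I(F_1;F_2\mid B,J).
\]
Then $I(F_1;Q\mid J)\ge s\Delta-s(s+1)\eta$ for every integer $s\ge1$.
\end{lemma}
\begin{IEEEproof}
Everything below is conditioned on $J$. Redraw $Q$ from its conditional law given $(A,F_1)$, independently of $(B,F_2)$. This changes no quantity in the statement. Put
\[
\xi=I(A;Q\mid F_1)=I(A,B,F_2;Q\mid F_1).
\]
Then
\begin{align*}
I(B;Q)&\le I(A;B)+I(B;Q\mid A)\\
&\le I(A;B)+I(F_1;Q\mid A)\\
&=I(A;B)+I(F_1;Q)+\xi-I(A;Q),\\
I(F_2;Q\mid B)&\le I(F_1;F_2\mid B)+I(F_2;Q\mid B,F_1)\\
&\le I(F_1;F_2\mid B)+\xi.
\end{align*}
Adding the two bounds gives
\begin{equation}\label{step1}
I(F_2;Q)\le I(F_1;Q)-\Delta+2\xi.
\end{equation}
We also have
\begin{align}
I(A;Q\mid F_2)&\le I(A;F_1\mid F_2)+I(A;Q\mid F_1,F_2)\nonumber\\
&\le\eta+\xi.\label{step2}
\end{align}
Now exchange the roles of $F_1$ and $F_2$, redraw $Q$ given $(A,F_2)$, and repeat. The value of $\Delta$ never changes. By \eqref{step2}, the value of $\xi$ in round $k$ is at most $k\eta$. Applying \eqref{step1} in $s$ successive rounds gives
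\[
0\le I(F_1;Q)-s\Delta+2\eta\sum_{k=1}^sk
\]
for the original $Q$, as required.
\end{IEEEproof}

\begin{IEEEproof}(Converse)
Suppose that $\R/\lambda$ is achieved with length $(1+\delta)\beta(\R)/\lambda$. We measure information in units of $n/\lambda$ bits, so the entropy of each message is its entry in $\R$. Write $A=(A_0,A_1)$, $\sigma=\delta\beta(\R)$, and $\eta=\gamma+\sigma$.

\textit{Receivers 1--6.} By \eqref{short}, $H(\cM\mid J)\ge H_0-\sigma$. For $i\le3$, the pair $(J,\K_i)$ determines $\cM$, so
\[
I(\K_i;J)\le R(\K_i)-H_0+\sigma.
\]
Here $R(\K_1)=R(\K_2)=H_0$, and $R(\K_3)=H_0+I(a;u)=H_0+\mu+\gamma$. Using the independence of the messages, we obtain
\begin{align}
I(A;B,J)&\le I(\K_2;J)\le\sigma,\label{c1}\\
I(F_1;F_2\mid B,J)&\overset{(a)}{\le}I(E_1;E_2\mid B,J)\nonumber\\
&\le I(\K_1;J)\le\sigma,\label{c2}\\
I(A;F_1,F_2,J)&\overset{(b)}{\le}I(A;U,T,J)\nonumber\\
&\le I(\K_3;J)\le\mu+\eta,\label{c3}
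\end{align}
where $(a)$ uses receivers 5 and 6, and $(b)$ uses receiver 4.

\textit{Receivers 7 and 8.} Let $Y$ be their common output. Both decode $A_0$, so
\begin{equation}\label{c4}
I(A;F_i,J)\ge I(A;F_i,Y)\ge\mu,\quad i=1,2.
\end{equation}
By data processing, \eqref{c3} also bounds $I(A;F_1,F_2,Y)$. Subtracting \eqref{c4} shows that
\begin{equation}\label{c5}
\begin{gathered}
I(A;F_1\mid F_2,J)\le\eta,\qquad I(A;F_2\mid F_1,J)\le\eta,\\
I(A;F_2\mid F_1,Y)\le\eta.
\end{gathered}
\end{equation}

\textit{A copy of $F_2$.} Given $(\cM,Y)$, draw $F'$ from the conditional law of $F_2$ given $(A,F_1,Y)$. Then $(A,F_1,Y,F')$ has the same law as $(A,F_1,Y,F_2)$, and $J\to(A,F_1,Y)\to F'$. Put $Q=(F',Y)$. By \eqref{c4},
\begin{equation}\label{c6}
I(A;Q,J)\ge I(A;F_2,Y)\ge\mu.
\end{equation}
Given $J$, the output $Y$ is independent of the messages. Therefore
\begin{align}
I(A;Q\mid F_1,J)&=I(A;F'\mid F_1,J,Y)\nonumber\\
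&\le I(A,J;F'\mid F_1,Y)\nonumber\\
&=I(A;F_2\mid F_1,Y)\le\eta,\label{c7}
\end{align}
and
\begin{align}
I(F_1;Q\mid J)&=I(F_1;F'\mid J,Y)\nonumber\\
&\le I(A,F_1,J,Y;F')\nonumber\\
&=I(A,F_1,Y;F_2)\nonumber\\
&=I(F_2;Y\mid A,F_1)\le2\mu\lambda.\label{c8}
\end{align}
The last step holds because $I(X;Y)$ is at most $nC(P/N_7)=2\mu n$ bits, which is $2\mu\lambda$ in our units.

\textit{The bound on $\lambda$.} By \eqref{c5} and \eqref{c7}, Lemma~\ref{matus} applies. By \eqref{c1}, \eqref{c2}, and \eqref{c6},
\[
\Delta=I(A;Q,J)-I(A;B,J)-I(F_1;F_2\mid B,J)\ge\mu-2\sigma.
\]
Fix $s$ and let $n\to\infty$, so that the omitted terms vanish. With \eqref{c8}, we get
\begin{equation}\label{final}
2\mu\lambda\ge s\big(\mu-2\sigma-(s+1)\eta\big),\quad s=1,2,\dots
\end{equation}

Finally, choose $D=(\delta\log(1/\delta))^{-1/4}$. Every message has rate at most $H_0$, so Lemma~\ref{est} gives $\sigma\le9\delta H_0=O(D^{-4})$. Hence $\eta=O(D^{-4})$, while $\mu=\Omega(D^{-2})$. Take $s=\lfloor c'D^2\rfloor$ for a small absolute constant $c'>0$. For all small $\delta$, we then have $2\sigma+(s+1)\eta\le\mu/2$, and \eqref{final} gives $\lambda\ge s/4=\Omega(D^2)$. This proves \eqref{main}.
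\end{IEEEproof}

\end{document}
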